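# REVERSE KL ANCHORING CAN CYCLE: A CONVERSE THEOREM FOR ANCHOR UPDATES IN EXTENSIVE-FORM GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Payoff-perturbed learning seeks a Nash equilibrium by solving a sequence of modified games, each anchored at the previous solution. In matrix games this outer iteration converges for Bregman divergences and for several others, including reverse KL. A recent framework carries both Bregman and reverse-KL perturbations to extensive-form games. It proves outer convergence for a fixed Bregman potential when the anchors stay away from the boundary. We show that this class of divergences cannot be enlarged among $C^2$ divergences with a positive definite Hessian in the first argument. For every such divergence that is not Bregman, and every perturbation strength, we construct a two-player zero-sum game in which the exactly solved outer iteration converges from the uniform profile to an attracting cycle. The game has a unique equilibrium, which is fully mixed, and each player moves at most twice. The failure survives small payoff changes and extends to the entropic discrete-time algorithm with small steps and long inner loops. It affects every $f$-divergence with continuous $f''>0$ except the multiples of KL. For reverse KL we also give an explicit cycle of period three, the shortest possible, whose time average is not an equilibrium. Our results concern the framework's general perturbation, not its zero-sum-preserving variant.

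## 1 INTRODUCTION

Follow-the-Regularized-Leader (FTRL) can circle an equilibrium of a zero-sum game forever (Mertikopoulos et al., 2018). Payoff perturbation removes this behavior by charging each player for a divergence from an *anchoring strategy profile*. The charge moves the equilibrium, so the anchor is repeatedly replaced by the solution of the modified game (Perolat et al., 2021).

In matrix games, this outer iteration tolerates many divergences. It converges for reverse Kullback–Leibler (RKL) divergence (Abe et al., 2023, Theorem 6.1). It also converges for Bregman divergences and for $\alpha$- and Rényi divergences of order $\alpha\in(0,1)$ (Abe et al., 2024, Theorems 5.8 and 5.9).

Anonymous (2027) extends payoff perturbation beyond KL in extensive-form games (EFGs), with RKL as the main new instance. Theorem 9 of that paper proves convergence of exact anchor updates for a fixed Bregman potential. RKL fits the fixed-anchor analysis through the potential $p\mapsto-\sum_a\sigma_a\ln p_a$. This potential changes whenever the anchor $\sigma$ does, so the outer-loop theorem does not cover it. In view of the matrix-game results, one might expect the theorem to extend to RKL and its relatives.

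We prove that it extends to none of them. Among $C^2$ divergences with a positive definite Hessian in the first argument, *every* non-Bregman divergence has an attracting cycle in some two-player zero-sum EFG. The cycle attracts the uniform initial anchor. Each modified game along the way has a unique fully mixed solution that depends smoothly on the anchor, and all anchors stay in a compact set of fully mixed profiles.

The cause is a feature that matrix games lack. A player can change her strategy almost for free in a subtree that she almost never enters, yet those changes alter the marginal cost of entering it. For a Bregman divergence the alterations cancel around every closed loop. For any other divergence, some loop leaves a surplus, and we use this surplus to sustain an oscillation.

Because the cycle is attracting, the failure carries over to entropic discrete-time Perturbed FTRL (PFTRL) with small learning rates and long anchor intervals. For RKL we also construct one game that defeats the exact iteration for all perturbation strengths in a prescribed compact interval, and an explicit three-cycle. The general construction depends on the divergence, and we do not estimate its size.

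## 2 PRELIMINARIES

A *game* is a finite two-player zero-sum EFG with perfect recall and positive chance probabilities. Player $i\in\{1,2\}$ has information sets $X_i$, and a profile $\pi$ assigns an action distribution $\pi(x)$ to each information set $x$. The profile is *fully mixed* if all these probabilities are positive. In an *$n$-action game*, every information set has $n$ actions.

**Reach probabilities.** We write $\rho_i^\pi(x)$ for player $i$'s contribution to reaching $x$, and $\rho_{-i}^\pi(h)$ for the contribution of chance and the opponent to reaching a history $h$. The *plan* of $\pi_i$ has blocks $z_i(x)=\rho_i^\pi(x)\pi(x)$. Plans form a polytope $Z_i$ whose relative interior corresponds smoothly and bijectively to the fully mixed strategies (von Stengel, 1996).

**Values and equilibria.** The expected payoff $v_1(z_1,z_2)=-v_2(z_1,z_2)$ is affine in each plan. The exploitability

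$$\mathrm{exploit}(\pi)=\max_{z_1'}v_1(z_1',z_2)-\min_{z_2'}v_1(z_1,z_2')$$

is continuous and vanishes exactly at Nash equilibria.

**Divergences.** Let $\Delta_n^\circ$ be the relative interior of the simplex in $\mathbb R^n$, where $n\ge2$. A *divergence* is a $C^2$ function $D:\Delta_n^\circ\times\Delta_n^\circ\to[0,\infty)$ such that $D(p,p)=0$ and $\partial_1^2D(p,q)$ is positive definite on tangent directions. It is *Bregman* if

$$D(p,q)=\phi(p)-\phi(q)-\langle\nabla\phi(q),p-q\rangle$$

for a single function $\phi$. RKL is $D(p,q)=\mathrm{KL}(q,p)$. It is defined for every $n$, so it can be used in any game.

**Other notation.** The symbols $\partial_1,\partial_2$ denote derivatives in the first and second arguments. Directions appear in square brackets, with $[y]^2=[y,y]$. For a positive vector $\zeta$, put $|\zeta|=\sum_a\zeta_a$ and $\widehat\zeta=\zeta/|\zeta|$.

## 3 PERTURBED FTRL WITH A GENERAL DIVERGENCE

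Define the correction $\Gamma(p,q)\in\mathbb R^n$ by requiring that, for every distribution $c$,

$$\Gamma_c(p,q):=\langle c,\Gamma(p,q)\rangle=D(p,q)+\partial_1D(p,q)[c-p].\tag{1}$$

Derivatives of $\Gamma_c$ are always taken with $c$ fixed. Given fully mixed profiles $\pi$ and $\sigma$, set

$$d_i^{\pi,\sigma}(h,a)=-\frac{\Gamma(\pi(x),\sigma(x))_a}{\#x\;\rho_{-i}^\pi(h)}\qquad\text{for }h\in x\in X_i,\tag{2}$$

where $\#x$ counts the histories in $x$. Set $d_i^{\pi,\sigma}=0$ at all other histories. This is Eq. 14 of Anonymous (2027), written for an arbitrary divergence. For RKL it gives

$$\Gamma(p,q)_a=\mathrm{KL}(q,p)+1-q_a/p_a.\tag{3}$$

Eq. 17 of that paper prints $1-q_a/p_a$ with the opposite sign. We follow its general formula.

Fix a perturbation strength $\mu>0$. Let $Q_i^{\pi,\sigma}(h,a)$ be the expected sum, under $\pi$, of the terminal payoff and all payments $\mu d_i^{\pi,\sigma}$ from $(h,a)$ onward, including the payment at $(h,a)$. The perturbed counterfactual value is

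$$v_i^{\pi,\sigma}(x,a)=\sum_{h\in x}\rho_{-i}^\pi(h)Q_i^{\pi,\sigma}(h,a).$$

*Entropic PFTRL* starts with $\pi$ and $\sigma$ uniform and updates all information sets simultaneously by

$$\pi^{t+1}(a\mid x)\propto\pi^t(a\mid x)\exp\bigl(\eta\,v_i^{\pi^t,\sigma}(x,a)\bigr).\tag{4}$$

After every $T_\sigma$ steps, it replaces $\sigma$ by the current profile. This is Algorithm 1 of Anonymous (2027) with the entropy regularizer.

## 4 THEORETICAL ANALYSIS FOR GENERAL DIVERGENCES

We first study anchor updates with exact inner solutions.

**Definition 1 (Stationary point).** *A fully mixed profile $\pi$ is stationary for the anchor $\sigma$ if $v_i^{\pi,\sigma}(x,a)$ is independent of $a$ for every $i$ and $x\in X_i$.*

For fully mixed profiles, this is the variational inequality used by Anonymous (2027). It can be expressed through the dilated divergence

$$R_i(z_i,\sigma)=\sum_{x\in X_i}|z_i(x)|\,D\bigl(\widehat z_i(x),\sigma(x)\bigr),\qquad R=R_1+R_2.$$

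Gradients of $R_i$ refer to its first argument.

**Lemma 2.** *Let $\pi$ and $\sigma$ be fully mixed, and let $z$ be the plans of $\pi$.*

*(a) The $x$-block of $\nabla R_i(z_i,\sigma)$ is $\Gamma(\pi(x),\sigma(x))$, and the Hessian is positive definite along $Z_i$.*

*(b) The profile $\pi$ is stationary for $\sigma$ if and only if, for both players and all $z_i'\in Z_i$,*

$$v_i(z_i',z_{-i})-v_i(z)=\mu\langle\nabla R_i(z_i,\sigma),z_i'-z_i\rangle.\tag{5}$$

*(c) There is at most one stationary point $S(\sigma)$. The map $S$ has an open domain and is $C^1$. Its fixed points are the fully mixed Nash equilibria.*

The *exact anchor iteration* is $\sigma^{k+1}=S(\sigma^k)$. A *cycle* is a periodic orbit of least period $P>1$. It is *attracting* if the derivative of $S^P$ at its points has spectral radius less than one.

**Theorem 3.** *Fix $n\ge2$, a divergence $D$ on $\Delta_n^\circ$ as defined in Section 2, and $\mu>0$.*

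*(i) If $D$ is Bregman, then in every $n$-action game, every exact anchor sequence contained in a compact set of fully mixed profiles converges to a Nash equilibrium.*

*(ii) If $D$ is not Bregman, there is an $n$-action game with the following properties.*

- *Each player moves at most twice on any play.*
- *The Nash equilibrium is unique and fully mixed.*
- *The exact anchor iteration from the uniform profile is defined for all $k$ and converges to an attracting cycle of fully mixed profiles. In particular, $\inf_k\mathrm{exploit}(\sigma^k)>0$.*

*These properties persist under sufficiently small changes of the zero-sum payoffs, of $\mu$, and of the initial anchor.*

Part (i) is essentially Theorem 9 of Anonymous (2027). Our contribution is its converse, part (ii).

**Corollary 4.** *For every $n\ge2$ and $\mu>0$, the conclusion of Theorem 3(ii) holds for*

$$D(p,q)=\sum_aq_af(p_a/q_a),\qquad f\in C^2(0,\infty),\quad f''>0,\quad f(1)=0,$$

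*unless $D$ is a multiple of $\mathrm{KL}(p,q)$. It also holds for Rényi divergences of order $\alpha\in(0,1)$.*

This covers RKL, squared Hellinger distance, Jensen–Shannon divergence, and $\chi^2$-divergence. In particular, all three families that Abe et al. (2024, Theorem 5.9) prove convergent on simplices fail on game trees.

**Remark 5.** *The distinction is invisible at a fixed anchor $q$, because $D(\cdot,q)$ is the Bregman divergence from $q$ of the potential $D(\cdot,q)$. Theorem 3 requires one potential to serve for all anchors.*

### 4.1 Proof sketch of Theorem 3

The proof of part (ii) has three steps, completed in Appendix D. The first examines the identity

$$\Gamma_c(p,q)=D(c,q)-D(c,p),\tag{6}$$

which holds for Bregman divergences. Every other divergence violates it in two useful ways.

**Lemma 6.** *Suppose $D$ is not Bregman.*

*(a) There are $m\ge2$ and points $c=p_0,p_1,\dots,p_m=c$ in $\Delta_n^\circ$ with $\sum_{j=1}^m\Gamma_c(p_j,p_{j-1})>0$.*

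*(b) There are $c,p,q\in\Delta_n^\circ$ with $q\ne c$ and $\partial_2\Gamma_c(p,q)[c-q]=0$.*

The loop in (a) will sustain the oscillation. The step in (b) ignores one anchor error to first order, which will make the oscillation attracting.

The second step builds a cycle in a simpler model. A *reduced game* consists of a Euclidean space $V$, a linear map $A:V\to V$, and, for each player, $M$ affine maps $\zeta_{i\ell}:V\to\mathbb R^n$ called *cells*. A cell stands for one block of a plan. On the open convex set $\Omega_i$ where all cells of player $i$ are positive, let

$$F_i(s,s')=\sum_{\ell=1}^M|\zeta_{i\ell}(s)|\,D\bigl(\widehat\zeta_{i\ell}(s),\widehat\zeta_{i\ell}(s')\bigr).$$

The reduced iteration is

$$\nabla_1F_1(s_1^k,s_1^{k-1})=As_2^k,\qquad\nabla_1F_2(s_2^k,s_2^{k-1})=-A^\top s_1^k.\tag{7}$$

At $k=1$, every $\widehat\zeta_{i\ell}(s_i^0)$ is replaced by the uniform distribution.

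**Definition 7 (Stable solution).** *Consider square $C^1$ systems $\Phi_k(y^k,y^{k-1})=0$ for $k\ge1$, where $\Phi_1$ does not involve $y^0$ and $\Phi_{k+P}=\Phi_k$ for $k\ge2$. A step is regular if the derivative in $y^k$ is invertible, so that it defines a local map. A solution is stable if its steps are regular and it converges to a $P$-periodic solution of the periodic equations whose steps are regular and whose $P$-step return map has a derivative of spectral radius less than one.*

**Lemma 8.** *If $D$ is not Bregman, there is a reduced game for which Eq. 7 has a stable solution whose limit has least period at least four. Moreover, $A$ is invertible, $0\in\Omega_i$, and $s\mapsto(\zeta_{i\ell}(s))_\ell$ is injective for both players.*

Each oscillating cell has substantial mass for half of the period and mass of order $\delta$ for the other half. During the second half, its normalized value travels around a loop. As $\delta\to0$, the equations separate into scalar recursions, which Lemma 6 allows us to balance and damp.

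The third step returns to game trees.

**Lemma 9.** *A reduced game as in Lemma 8 yields a game with all the properties in Theorem 3(ii).*

Each cell becomes a first decision followed by many copies of a second decision. The copies make the first decision's divergence negligible. A large zero-sum payoff term then keeps both plans close to affine copies of $V$.

### 4.2 Failure with finite inner loops

Attraction makes the cycle robust to inner-solve error.

**Theorem 10.** *For the divergence, game, and $\mu$ of Theorem 3(ii), there are $\eta_0,\Theta,\varepsilon>0$ with the following property. If $0<\eta\le\eta_0$ and $\eta T_\sigma\ge\Theta$, every anchor of entropic PFTRL has exploitability at least $\varepsilon$. Hence $\limsup_t\mathrm{exploit}(\pi^t)\ge\varepsilon$.*

The same game works for all these learning rates and intervals, so solving the inner problems more accurately does not help.

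#### 4.2.1 Proof sketch of Theorem 10

The exact orbit lies in a compact set that excludes the equilibrium and that $S$ maps into its own interior. A Lyapunov estimate shows that each block of $T_\sigma$ steps ends uniformly close to $S(\sigma)$. The anchors therefore never leave this set. Appendix F gives the details.

## 5 REVERSE KL SPECIALIZATION

For RKL the mechanism is visible in a small example. Each player chooses $g\in\mathbb Z_3$, privately observes one of $100$ equally likely signals, and then chooses $b\in\{1,2\}$. Neither observes the other. Player 1 receives $\mu A_{(g_1,b_1),(g_2,b_2)}$, so the signals do not affect payoffs.

A strategy that ignores the signal is a distribution $z$ on the six pairs $(g,b)$. Let $c=(1/50,49/50)$ and $q=(1/2,1/2)$. With indices modulo three, define

$$z^k(k,\cdot)=(1-2\epsilon)c,\qquad z^k(k-1,\cdot)=\epsilon q,\qquad z^k(k+1,\cdot)=\epsilon c.\tag{8}$$

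**Theorem 11 (A three-cycle).** *There are $\epsilon\in(0.01,0.02)$ and a skew-symmetric $6\times6$ matrix $A$ such that the profiles $(z^k,z^k)$ form a cycle of the exact RKL anchor iteration. The average of their plans is not a Nash equilibrium. No divergence has a cycle of period two in any game.*

Appendix G gives an equation for $\epsilon$ and a formula for $A$. We make no stability claim for this particular cycle.

The next result shows that tuning $\mu$ within a fixed range cannot restore convergence.

**Corollary 12.** *For any $0<\mu_0<\mu_1$, there is a two-action game such that, for every $\mu\in[\mu_0,\mu_1]$, the exact RKL anchor iteration from the uniform profile is defined for all $k$ and satisfies $\inf_k\mathrm{exploit}(\sigma^k)>0$.*

## 6 CONCLUSION

For the perturbation in Eq. 2 and the smooth divergences considered here, the Bregman assumption is exactly what is needed for all exact anchor sequences that stay away from the boundary to converge. One can go beyond KL by changing the potential, but not by choosing another $f$-divergence. Our examples are worst-case constructions and are consistent with good RKL performance on benchmarks. We have not treated divergences reweighted across information sets, time-varying $\mu$, or the zero-sum-preserving correction.

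## A NOTATION

| Symbol | Meaning |
|---|---|
| $\pi,\sigma,z$ | profile, anchor, and plans |
| $D,\Gamma,\Gamma_c$ | divergence, correction, and its average under $c$ |
| $R_i,S$ | dilated divergence and exact anchor map |
| $\zeta_{i\ell},F_i,A$ | cells, divergence, and payoff map of a reduced game |
| $\mu,\eta,T_\sigma$ | perturbation strength, learning rate, and anchor interval |

## B RELATED LITERATURE

Exact anchor updates form a proximal point method. The Bregman version is classical (Eckstein, 1993), and dilation is the standard way to extend a convex function over a game tree (Hoda et al., 2010). Perolat et al. (2021, Theorem 6.1), Yu et al. (2026), and Anonymous (2027) prove outer convergence in EFGs with KL or Bregman divergences under interiority assumptions.

Non-Bregman proximal methods also have a substantial convergence theory (Iusem et al., 1994; Auslender & Teboulle, 2006). In games, RKL corresponds to mutation (Abe et al., 2022). Abe et al. (2023) prove its outer convergence in matrix games and propose an extension to EFGs. These works give sufficient conditions. We are not aware of an earlier necessity theorem for dilated divergences or an earlier cycle of exact RKL anchor updates.

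Several ingredients have precedents. Lemma 13 is a variant of the characterization of Bregman divergences by Banerjee et al. (2005). That KL is the only Bregman $f$-divergence is known (Amari, 2009; Jiao et al., 2014), and we include a short verification. Goujaud et al. (2023) fit optimization problems to prescribed cycles. Dagan et al. (2026) use the implicit function theorem to build cycles of optimistic Hedge in general-sum games.

## C PROOF OF LEMMA 2

*Proof.* (a) Put $p=\widehat\zeta$. The function $\zeta\mapsto|\zeta|D(\widehat\zeta,q)$ has gradient $\Gamma(p,q)$. Its second derivative in direction $y$ is

$$|\zeta|^{-1}\,\partial_1^2D(p,q)\bigl[y-\langle\mathbf 1,y\rangle p\bigr]^2.\tag{9}$$

This is nonnegative and vanishes exactly when $y$ is parallel to $p$, whatever $q$ is. Suppose a direction along $Z_i$ has every block parallel to the corresponding $\pi(x)$. Its blocks at the player's first decisions have coordinate sum zero, so they vanish. Induction down the tree shows that all blocks vanish.

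(b) We use the following identity, a one-player form of Lemma 13 of Anonymous (2027). For any $\pi_i'$ with plan $z_i'$,

$$\begin{aligned}&\sum_{x\in X_i}\rho_i^{\pi'}(x)\langle v_i^{\pi,\sigma}(x,\cdot),\pi'(x)-\pi(x)\rangle\\&\qquad=v_i(z_i',z_{-i})-v_i(z)-\mu\langle\nabla R_i(z_i,\sigma),z_i'-z_i\rangle.\end{aligned}\tag{10}$$

To verify it, freeze the payments $d_i^{\pi,\sigma}$. By Eq. 2, the expected total payoff under $(\pi_i',\pi_{-i})$ is $v_i(z_i',z_{-i})-\mu\langle\nabla R_i(z_i,\sigma),z_i'\rangle$.

Call $Q_i^{\pi,\sigma}(h,a)$ minus its mean under $\pi$ the advantage at $(h,a)$. Along any play, the advantages sum to the total payoff minus its expectation under $\pi$. Take expectations under $(\pi_i',\pi_{-i})$. Histories where $i$ does not act contribute zero, and the others give the left side of Eq. 10.

Stationarity makes that side vanish for every $\pi_i'$. The converse follows by changing $\pi_i$ at one information set at a time.

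(c) Let $\bar\pi$ be stationary, with plans $\bar z$. Sum Eq. 10 over the players with $\pi'=\bar\pi$, and use Eq. 5 at $\bar z$ with $z'=z$. The payoff terms cancel because the game is zero-sum. Thus

$$\begin{aligned}W(\pi,\sigma)&:=\sum_i\sum_{x\in X_i}\rho_i^{\bar\pi}(x)\langle v_i^{\pi,\sigma}(x,\cdot),\bar\pi(x)-\pi(x)\rangle\\&=\mu\langle\nabla R(z,\sigma)-\nabla R(\bar z,\sigma),z-\bar z\rangle.\end{aligned}\tag{11}$$

By (a), this is positive unless $\pi=\bar\pi$. It vanishes if $\pi$ is stationary, which proves uniqueness.

In affine coordinates, the Jacobian of the system in Eq. 5 is a positive definite matrix plus a skew-symmetric one. It is therefore invertible, and the implicit function theorem applies. Finally, $\Gamma(p,p)=0$. At $\pi=\sigma$, Eq. 5 says that both players are indifferent among all their plans, which characterizes fully mixed equilibria. □

## D PROOF OF THEOREM 3

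### D.1 The Bregman case

*Proof of part (i).* Let $z^k$ be the plans of $\sigma^k$. For fully mixed $z'$, Eqs. 5 and 6 give

$$v_1(z_1',z_2^k)-v_1(z_1^k,z_2')=\mu\bigl(R(z',\sigma^{k-1})-R(z',\sigma^k)-R(z^k,\sigma^{k-1})\bigr).$$

The partial sums of the right side are bounded above. Hence every limit point of the averages of the $z^k$ is an equilibrium, and it is fully mixed by the compactness assumption.

For a fully mixed equilibrium $z'$, the left side is nonnegative. Thus $R(z',\sigma^k)$ is nonincreasing and $\sum_kR(z^k,\sigma^{k-1})<\infty$. Compactness gives $\sigma^k-\sigma^{k-1}\to0$, so every limit point of $\sigma^k$ is an equilibrium by Eq. 5. Taking such a point as $z'$ gives $R(z',\sigma^k)\to0$, and the whole sequence converges. □

### D.2 Proof of Lemma 6

**Lemma 13.** *If $\partial_2\Gamma_c(p,c)=0$ for all $c,p\in\Delta_n^\circ$, then $D$ is Bregman.*

*Proof.* Fix $q$ and a tangent direction $y$, and put $h(p)=\partial_2D(p,q)[y]$. The hypothesis with $c=q$ reads $h(p)=h'(p)[p-q]$. Therefore $h(q)=0$, and $h(q+t(p-q))/t$ is constant on $(0,1]$. Letting $t\to0$ gives $h(p)=h'(q)[p-q]$, which is affine in $p$.

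Integrating in the second argument shows that $D(\cdot,q)-D(\cdot,q_0)$ is affine for any fixed $q_0$. Since $D(\cdot,q)$ and its derivative vanish at $q$, the divergence is Bregman with $\phi=D(\cdot,q_0)$. □

*Proof of Lemma 6(a).* Suppose every such sum is nonpositive. Put $G(p)=\partial_1^2D(p,p)$ and

$$B(c,p)=\int_0^1t\,G\bigl(c+t(p-c)\bigr)[p-c]^2\,dt.$$

Uniformly on compact sets,

$$\Gamma_c(p,q)=G(q)[c-q,p-q]+o(\|p-q\|).$$

So the sum of $\Gamma_c$ along an increasingly fine subdivision of the segment from $c$ to $q$ tends to $-B(c,q)$. Along the segment from $p$ to $c$, it tends to $B(c,p)$. Joining these paths by one jump from $q$ to $p$ yields

$$\Gamma_c(p,q)\le B(c,q)-B(c,p)\qquad\text{for all }c,p,q.\tag{12}$$

Taking $c=p$ gives $D\le B$. For the reverse inequality, put $y=p-q$, $d(t)=D(q+ty,q)$, and

$$b(t)=B(q+ty,q)=\int_0^t(t-r)\,G(q+ry)[y]^2\,dr.$$

Then

$$\Gamma_q(q+ty,q)=d(t)-td'(t),\qquad B(q,q+ty)=tb'(t)-b(t).\tag{13}$$

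Eq. 12 with $c=q$ now says that $(d(t)-b(t))/t$ is nondecreasing. It tends to zero as $t\to0$, so $d(1)\ge b(1)$. Hence $D=B$.

By Eq. 12, the function $q\mapsto D(c,q)-D(c,p)-\Gamma_c(p,q)$ is nonnegative. By Eq. 13 with $d=b$, it vanishes at $q=c$. Its derivative there is therefore zero. Since $\partial_2D(c,c)=0$, we obtain $\partial_2\Gamma_c(p,c)=0$, and Lemma 13 makes $D$ Bregman. This is a contradiction.

A positive sum requires $m\ge2$ because $\Gamma_c(c,c)=0$. □

*Proof of Lemma 6(b).* By Lemma 13, there are $p,q,y$ with $\partial_2\Gamma_q(p,q)[y]>0$. For $c=q+\epsilon y$ with small $\epsilon>0$, continuity gives $\partial_2\Gamma_c(p,q)[c-q]>0$.

Differentiating Eq. 1 gives the general formula

$$\partial_1\Gamma_c(p,q)[y]=\partial_1^2D(p,q)[c-p,y].\tag{14}$$

Because $\Gamma_c$ vanishes on the diagonal, it follows that

$$\partial_2\Gamma_c(q,q)[c-q]=-\partial_1^2D(q,q)[c-q]^2<0.$$

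Move the first argument from $p$ to $q$ and apply the intermediate value theorem. □

### D.3 Persistence of stable solutions

We use the following standard fact repeatedly.

**Lemma 14.** *Suppose the equations in Definition 7 are jointly $C^1$ in their variables and a parameter $\theta$. If they have a stable solution at $\theta=0$, then they have one for all small $\theta$. It can be chosen to approach the original solution uniformly in $k$ as $\theta\to0$.*

*Proof.* Apply the implicit function theorem to the $P$ steps of the limiting periodic solution. This gives a return map that is jointly $C^1$ in the point and $\theta$. In a suitable norm, its derivative at the original periodic point has norm less than one. On any sufficiently small closed ball around that point, it is therefore a contraction into the ball for all small $\theta$.

The original solution enters the interior of this ball after finitely many steps. Applying the implicit function theorem to those steps shows that the perturbed solution does too. It then converges to the contraction's periodic orbit. Taking the ball arbitrarily small gives uniform closeness. □

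### D.4 Proof of Lemma 8

Fix $m$ from Lemma 6(a). A *loop* is a tuple $L=(c;p_1,\dots,p_m)$ of points of $\Delta_n^\circ$, with the convention $p_0=p_{m+1}=c$. Its *signature* $\nu^L\in\mathbb R^m$ is

$$\nu_1^L=D(c,p_m)-\Gamma_c(p_1,c),\qquad\nu_j^L=-\Gamma_c(p_j,p_{j-1})\quad(2\le j\le m).$$

Consider a finite family of loops, each with its own center $c$, weight $w>0$, and masses $r_1,\dots,r_m>0$. Summing over the family, define $\nu=\sum w\nu^L$ and

$$\alpha_j=\sum\frac w{r_j}\,\partial_1^2D(p_j,p_{j-1})[c-p_j]^2,\qquad\beta_j=-\sum\frac w{r_j}\,\partial_2\Gamma_c(p_{j+1},p_j)[c-p_j].$$

**Lemma 15.** *If $D$ is not Bregman, there is a family such that*

$$\nu_j+\nu_{m+1-j}=0\ \text{ and }\ \alpha_j>0\ \text{ for all }j,\qquad\prod_{j=1}^m\frac{|\beta_j|}{\alpha_j}<1.$$

*Proof.* Let $\mathcal P=\{\gamma\in\mathbb R^m:\gamma_j=\gamma_{m+1-j}\text{ for all }j\}$. We claim that the orthogonal projections of the signatures generate all of $\mathcal P$ as a convex cone. Otherwise some nonzero $\gamma\in\mathcal P$ satisfies $\langle\gamma,\nu^L\rangle\ge0$ for every loop.

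Take a loop whose only point different from $c$ is $p_j=c+\epsilon y$. Both $-\Gamma_c(p_j,c)$ and $D(c,p_j)$ equal

$$\tfrac12\epsilon^2\,\partial_1^2D(c,c)[y]^2+o(\epsilon^2).$$

Letting $\epsilon\to0$ gives $\gamma_j\ge\gamma_{j+1}$ when $j<m$, and $\gamma_m+\gamma_1\ge0$ when $j=m$. Since $\gamma_1=\gamma_m$, the vector $\gamma$ is a positive constant. But the loop of Lemma 6(a) has $\sum_j\nu_j^L<0$. This proves the claim.

Start with two loops of weight one. In the first, every $p_j$ with $1\le j\le m$ differs from $c$, which ensures that every $\alpha_j$ is positive. In the second, $(c,p_1,p_2)$ is the triple $(c,q,p)$ from Lemma 6(b). By the claim, adding finitely many weighted loops makes the projection of $\nu$ onto $\mathcal P$ vanish.

Set all masses to one, and then let $r_1$ tend to zero in the second loop only. This leaves $\nu$ unchanged and sends $\alpha_1$ to infinity. That loop contributes zero to $\beta_1$, so all $\beta_j$ and all other $\alpha_j$ stay fixed. The product therefore tends to zero. □

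*Proof of Lemma 8.* Fix a family from Lemma 15.

**The payoff map.** Let $V$ be the space of real sequences $(s_g)_{g\in\mathbb Z}$ with $s_{g+m}=-s_g$. Give it the inner product $\sum_{g=1}^ms_gs_g'$, and define $b_g\in V$ by $\langle b_g,s\rangle=s_g$. Extend $\nu$ to an element of $V$, and let $\chi\in V$ have $\chi_1=\dots=\chi_m=1$. Define the square waves $e^k\in V$ by

$$e^k_g=\chi_{k-g}.$$

They satisfy $e^{k+m}=-e^k$ and $e^{h+1}-e^h=2b_h$. Hence any $m$ consecutive ones form a basis, and there is a linear map $A$ with

$$(Ae^k)_g=\nu_{k-g}\qquad\text{for all }k,g.$$

Its entries are $\langle b_g,Ab_h\rangle=\frac12(\nu_{h-g+1}-\nu_{h-g})$. Lemma 15 and antiperiodicity give $\nu_j=\nu_{1-j}$ for all integers $j$. Swapping $g$ and $h$ therefore changes the sign of the entry, so $A^\top=-A$.

**The cells.** For each loop and each $g$ modulo $2m$, give both players the cell

$$\zeta_g(s)=w\bigl((1-s_g)c+\delta\Lambda_gs\bigr),$$

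where $\Lambda_g:V\to\mathbb R^n$ is the linear map with $\Lambda_ge^{g+j}=r_jp_j$ for $1\le j\le m$.

At time $k$, substitute $s=e^k-\delta\tau$. The *phase* of cell $g$ is the number $j\in\{1,\dots,2m\}$ congruent to $k-g$ modulo $2m$. Then

$$\zeta_g(s)=\begin{cases}w\delta\,(r_jp_j+\tau_gc-\delta\Lambda_g\tau),&j\le m,\\ w\,\bigl(2c+\delta(\tau_gc+\Lambda_gs)\bigr),&j>m.\end{cases}$$

All cells are positive for small $\tau$ and small $\delta>0$. Their normalizations extend smoothly to a full neighborhood of $(\tau,\delta)=(0,0)$. At $\delta=0$, the normalization is $c$ when $j>m$. When $j\le m$, it is $p_j(\tau_g)$, where

$$p_j(t)=\frac{r_jp_j+tc}{r_j+t},\qquad p_j'(0)=\frac{c-p_j}{r_j}.$$

**The limiting equations.** Write $\Gamma^{(g)}=\Gamma(\widehat\zeta_g(s^k),\widehat\zeta_g(s^{k-1}))$. For either player,

$$\nabla_1F(s^k,s^{k-1})=\sum_{\text{loops}}\sum_{g=1}^{2m}w\bigl(-\langle c,\Gamma^{(g)}\rangle b_g+\delta\Lambda_g^\top\Gamma^{(g)}\bigr).$$

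Since $A$ is skew-symmetric, the right side of Eq. 7 for player $i$ is $Ae^k-\delta A\tau_{-i}^k$. In the variables $\tau$, the equations are thus $2m$-periodic in $k$ and jointly $C^1$ through $\delta=0$. At $\delta=0$, the two players' equations separate.

Consider coordinate $g=k-j$ with $1\le j\le m$, and put $t=\tau_g^k$ and $t'=\tau_g^{k-1}$. At $\delta=0$, only cells $g$ and $g+m$ contribute, with opposite signs because $b_{g+m}=-b_g$.

For $j\ge2$, cell $g+m$ stays at $c$ and contributes zero. The equation is

$$-\sum w\,\Gamma_c\bigl(p_j(t),p_{j-1}(t')\bigr)=\nu_j.\tag{15}$$

For $j=1$, cell $g$ leaves $c$, while cell $g+m$ returns to $c$ from $p_m(-t')$. The equation is

$$\sum w\,\bigl(D(c,p_m(-t'))-\Gamma_c(p_1(t),c)\bigr)=\nu_1.\tag{16}$$

Both hold at $t=t'=0$, by the definition of the signature. Using Eq. 14 and $\Gamma_c(c,\cdot)=D(c,\cdot)$, their linearizations are

$$-\alpha_jt+\beta_{j-1}t'=0,\qquad\beta_0:=\beta_m.$$

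Every step is therefore regular. Over $2m$ steps, each coordinate is multiplied by $\prod_j(\beta_j/\alpha_j)^2<1$.

Apply Lemma 14 with parameter $\delta$ and the temporary first equation $\tau^1=0$, and pass to the periodic limit. For small $\delta>0$, we obtain an attracting periodic solution $s_i^k=e^k+o(\delta)$ of the periodic equations in Eq. 7. Its least period is $2m$.

The derivative of $\nabla_1F$ in $\tau^k$ equals $-\delta\nabla_1^2F$ and is close to a diagonal matrix with entries $-\alpha_j$. So $\nabla_1^2F$ is positive definite along this solution. In particular, the cells jointly define an injective map. Also $0\in\Omega_i$, since this convex set contains $e^1$ and $-e^1$. Fix such a $\delta$.

**The first step.** Choose a nonuniform $c^\circ\in\Delta_n^\circ$ and give player $i$ one more cell,

$$s\longmapsto\bigl(C+\langle\lambda_i,s\rangle\bigr)c^\circ.$$

Its normalization is constant, so it contributes nothing for $k\ge2$. At $k=1$ it adds $D(c^\circ,\mathbf 1/n)\lambda_i$ to the gradient. Since $D(c^\circ,\mathbf 1/n)>0$, we can choose $\lambda_1,\lambda_2$ so that the periodic point $(s_1^1,s_2^1)$ solves the first equation. Take $C$ large enough that the new cells are positive at $0$ and along the periodic solution.

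By Eq. 9, the kernel of each cell's Hessian does not depend on the anchor. The Hessians at the first step are therefore positive definite as well. The Jacobian of this step is positive definite plus skew-symmetric, so the step is regular.

We now have a stable solution of Eq. 7. Finally, Lemma 14 allows a small perturbation of $A$ that makes it invertible. □

### D.5 Proof of Lemma 9

*Proof.* **The tree.** Each player has the following private decision tree. Chance draws $\ell\in\{1,\dots,M\}$ uniformly and reveals it. The player chooses one of $n$ actions at a *gate*. After action 1, chance reveals one of $N$ equally likely signals, and the player chooses one of $n$ actions at a *follow-up*. Any other gate action ends her part of the game. Player 1 plays first, and player 2 observes nothing from player 1's tree.

Every affine function on $Z_i$ is a linear combination of the weights of player $i$'s terminal sequences. Every pair of terminal sequences determines one terminal history, which has positive chance probability. Consequently, every bi-affine function on $Z_1\times Z_2$ is the expected payoff for suitable terminal payoffs.

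**Making the gates negligible.** Choose bounded open convex sets $U_i\subset\Omega_i$ containing $0$, the stable solution, and its limit. Choose $\kappa>0$ with $\kappa|\zeta_{i\ell}|<1$ on $U_i$. Define a fully mixed plan $\iota_i(s)$ for $s\in U_i$ as follows:

- gate $\ell$ gives probability $\kappa|\zeta_{i\ell}(s)|$ to action 1 and splits the remainder equally;
- each of its $N$ follow-ups has block $\kappa\zeta_{i\ell}(s)$.

The map $\iota_i$ is affine and injective. Identifying anchors with their plans,

$$R_i\bigl(\iota_i(s),\iota_i(s')\bigr)=N\kappa F_i(s,s')+E_i(s,s'),$$

where the gate contribution $E_i$ is $C^2$ and independent of $N$. The same formula holds for the uniform anchor. By Lemma 14, Eq. 7 with $F_i+E_i/(N\kappa)$ in place of $F_i$ has a stable solution for large $N$. Fix such an $N$.

**Keeping the plans near the embedded space.** Extend $s_i$ to affine coordinates $(s_i,\xi_i)$ on the affine hull of $Z_i$, with $\iota_i(s)=(s,0)$. The two private trees are identical, so $\xi_1$ and $\xi_2$ have the same dimension. Set

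$$v_1=\mu\bigl(N\kappa\langle s_1,As_2\rangle+K\langle\xi_1,\xi_2\rangle\bigr).\tag{17}$$

By Lemma 2(b), the exact anchor equations are

$$\begin{aligned}\nabla_sR_1&=N\kappa As_2,&\qquad\xi_2&=K^{-1}\nabla_\xi R_1,\\ \nabla_sR_2&=-N\kappa A^\top s_1,&\qquad\xi_1&=-K^{-1}\nabla_\xi R_2.\end{aligned}$$

Treat $K^{-1}$ as a parameter. At $K^{-1}=0$, the equations on the right force $\xi=0$, and the solution found above solves the equations on the left. The Jacobian in the new point is block triangular with invertible diagonal blocks, so each step is regular.

Each local map takes values in $\{\xi=0\}$ and agrees there with the corresponding reduced map. The eigenvalues of the return derivative are thus the reduced eigenvalues together with zeros. The solution is stable, and Lemma 14 gives a stable solution for large finite $K$.

By Lemma 2(c), this solution is the orbit of the uniform profile under $S$. Its limit is an attracting cycle, because sufficiently small perturbations keep the periodic points distinct. The orbit and cycle together form a compact set of fully mixed profiles, none fixed by $S$. Exploitability has a positive minimum on this set.

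**The equilibrium and robustness.** Eq. 17 is a nondegenerate bilinear form, and the origin is interior to both polytopes. The value is zero. Against any plan with nonzero coordinates, the opponent can earn a positive payoff. The origin is therefore the unique equilibrium, and it is fully mixed.

After a small payoff change, $v_1$ is a constant plus a nondegenerate bilinear form centered at a nearby interior point, so the same argument applies. Lemma 14, with the payoffs, $\mu$, and the initial anchor as parameters, preserves convergence to an attracting cycle. □

Lemmas 8 and 9 prove Theorem 3(ii).

## E PROOF OF COROLLARY 4

*Proof.* For a Bregman divergence, $\partial_1^2D(p,q)$ does not depend on $q$. For an $f$-divergence, put $h(t)=tf''(t)$. Then

$$\partial_1^2D(p,q)[y]^2=\sum_a\frac{h(p_a/q_a)}{p_a}\,y_a^2,$$

which is positive definite. If it does not depend on $q$, taking $y=(1,-1,0,\dots,0)$ and comparing with $q=p$ gives

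$$h(p_1/q_1)-h(1)+\frac{p_1}{p_2}\bigl(h(p_2/q_2)-h(1)\bigr)=0.$$

Set $q_1=\epsilon$ and $p_1=t\epsilon$, and split the remaining mass of each vector equally. Letting $\epsilon\to0$ gives $h(t)=h(1)$ for all $t>0$. Hence $D=h(1)\mathrm{KL}$.

The Rényi divergence is $D=(\alpha-1)^{-1}\ln Y$, where $Y=\sum_ap_a^\alpha q_a^{1-\alpha}\le1$. Therefore

$$\partial_1^2D(p,q)[y]^2=\frac\alpha Y\sum_ap_a^{\alpha-2}q_a^{1-\alpha}y_a^2+\frac{(\partial_1Y[y])^2}{(1-\alpha)Y^2}.$$

This is positive definite. Take the same $y$ and let $p_1\to0$ with the other coordinates equal. For fixed $q$, the expression grows at least as fast as a positive multiple of $p_1^{\alpha-2}$. For $q=p$, it equals $\alpha(1/p_1+1/p_2)$. It thus depends on $q$, and Theorem 3(ii) applies. □

## F PROOF OF THEOREM 10

*Proof.* **A trapping set.** Let $P$ be the period. Choose a closed ball $B$ around a cycle point, contained in the cycle's basin, with $S^P(B)\subset\operatorname{int}B$.

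Suppose $C_0$ is compact and $S^j(C_0)\subset\operatorname{int}B$ for some $j\ge1$. For $l=1,\dots,j-1$, choose a compact neighborhood $C_l$ of $S(C_{l-1})$ inside the open set $S^{-(j-l)}(\operatorname{int}B)$. Do this for $C_0=B$ and for the singleton containing the uniform profile. Let $\mathcal K$ be the union of all these sets, including both choices of $C_0$.

Then $\mathcal K$ is compact, contains the uniform profile, and satisfies $S(\mathcal K)\subset\operatorname{int}\mathcal K$. It lies in the cycle's basin, so it contains no equilibrium. Put $\varepsilon=\min_{\mathcal K}\mathrm{exploit}>0$.

**One block of steps.** For $\sigma\in\mathcal K$, put $\bar\pi=S(\sigma)$ and use the Lyapunov function of Perolat et al. (2021) and Anonymous (2027),

$$J_\sigma(\pi)=\sum_i\sum_{x\in X_i}\rho_i^{\bar\pi}(x)\,\mathrm{KL}\bigl(\bar\pi(x),\pi(x)\bigr).$$

All probabilities in $S(\mathcal K)$ are bounded below. By Pinsker's inequality, there is $a>0$ such that $J_\sigma(\pi)\le2a$ implies $\pi\in\mathcal K$. Choose $b\ge2a$ with $J_\sigma(\sigma)\le b$ throughout $\mathcal K$.

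The pairs $(\sigma,\pi)$ with $\sigma\in\mathcal K$ and $J_\sigma(\pi)\le b$ form a compact set of fully mixed pairs. The perturbed values are bounded there. Hoeffding's lemma therefore gives a constant $C>0$ such that one step of Eq. 4 satisfies

$$J_\sigma(\pi^+)\le J_\sigma(\pi)-\eta W(\pi,\sigma)+C\eta^2,$$

with $W$ from Eq. 11. We have $W\ge0$, and compactness gives $W\ge\omega>0$ wherever $a\le J_\sigma\le b$.

Choose $\eta_0$ with $C\eta_0\le\omega/2$ and $C\eta_0^2\le a$. If $a\le J_\sigma\le b$, the next step decreases $J_\sigma$ by at least $\eta\omega/2$. If $J_\sigma<a$, its next value is at most $2a$.

Each block starts at $\pi=\sigma$. If $\eta T_\sigma\ge\Theta:=2b/\omega$, it ends with $J_\sigma\le2a$, and hence in $\mathcal K$. By induction, every anchor lies in $\mathcal K$. □

## G PROOFS FOR REVERSE KL

### G.1 Proof of Theorem 11

*Proof.* Let $\rho^k$ be the marginal of $z^k$ on $g$, and let $p_g^k$ be its conditional distribution on $b$. Define $\gamma^k\in\mathbb R^6$ by

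$$\gamma^k(g,b)=\Gamma(\rho^k,\rho^{k-1})_g+100\,\Gamma(p_g^k,p_g^{k-1})_b.$$

Consider any deviation, including one that uses the signal, and let $z'$ be its induced distribution on $(g,b)$. For skew-symmetric $A$, its payoff against $z^k$ is $\mu\langle z',Az^k\rangle$ for either player. Its pairing with $\nabla R_i$ at $z^k$, with anchor $z^{k-1}$, is $\langle z',\gamma^k\rangle$. By Lemma 2(b), it suffices to arrange

$$Az^k=y^k:=\gamma^k-\langle z^k,\gamma^k\rangle\mathbf 1.\tag{18}$$

Put $z^\Sigma=z^0+z^1+z^2$. Each of its three blocks is $(1-\epsilon)c+\epsilon q$. At step $k$, one conditional distribution stays at $c$, one moves from $c$ to $q$, and one moves from $q$ to $c$. Let

$$H=\mathrm{KL}(c,q)+\mathrm{KL}(q,c)=\tfrac{12}{25}\ln49.$$

Eq. 3 gives

$$\Gamma_c(q,c)+\Gamma_c(c,q)=H-\tfrac{576}{625},\qquad\Gamma_q(q,c)+\Gamma_q(c,q)=H-\tfrac{576}{49}.\tag{19}$$

The three ratios $\rho_g^{k-1}/\rho_g^k$ are $1$, $(1-2\epsilon)/\epsilon$, and its reciprocal. Hence $\langle z^\Sigma,y^k\rangle=\langle z^\Sigma-3z^k,\gamma^k\rangle$ equals

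$$\Psi(\epsilon)=100\left((1-3\epsilon)H-(1-\epsilon)\frac{576}{625}-\epsilon\frac{576}{49}\right)-\frac{(1-3\epsilon)^2}{\epsilon(1-2\epsilon)}.$$

Since $1.868<H<1.869$, we have $\Psi(0.01)<79-96<0$ and $\Psi(0.02)>61-47>0$. Choose a zero $\epsilon\in(0.01,0.02)$.

Let $Z$ and $Y$ be the $6\times3$ matrices with columns $z^k$ and $y^k$. The matrix $Z^\top Y$ is circulant, with zero diagonal and zero column sums. Being $3\times3$, it is skew-symmetric. The marginals $\rho^k$ are linearly independent, so $Z^+=(Z^\top Z)^{-1}Z^\top$ exists. Set

$$A=YZ^+-(YZ^+)^\top+(Z^+)^\top Y^\top ZZ^+.$$

This matrix is skew-symmetric and satisfies $AZ=Y$. Eq. 18 follows, proving that Eq. 8 is a cycle.

Each block of $Az^\Sigma=\sum_ky^k$ is a constant vector plus $100(\Gamma(q,c)+\Gamma(c,q))$. By Eq. 19, it is not constant. The fully mixed average profile therefore does not make the players indifferent, so it is not an equilibrium.

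Finally, take any game and divergence, and suppose $S$ exchanges distinct profiles $\sigma,\sigma'$ with plans $z,z'$. Summing Eq. 5 over both players and both steps cancels the payoff terms and gives

$$\langle\nabla R(z,\sigma'),z'-z\rangle+\langle\nabla R(z',\sigma),z-z'\rangle=0.$$

By convexity, the left side is at most $-R(z,\sigma')-R(z',\sigma)<0$. This excludes period two. □

### G.2 Proof of Corollary 12

*Proof.* We first show that, for RKL, $S$ is defined at every fully mixed anchor. A bound on $R_i(z_i,\sigma)$ bounds the probabilities at player $i$'s first decisions away from zero. This bounds the next reach weights away from zero, and induction does the same for every entry of the plan.

Thus $v_i(\cdot,z_{-i})-\mu R_i(\cdot,\sigma)$ has a unique maximizer, which is fully mixed and continuous in $z_{-i}\in Z_{-i}$. Brouwer's theorem gives a pair of mutual maximizers. By Lemma 2(b), this pair is stationary.

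By Corollary 4 and the persistence statement in Theorem 3, each $\mu$ has an open neighborhood on which a single two-action game fails. Cover $[\mu_0,\mu_1]$ by $L$ such neighborhoods. Let chance publicly select one of the corresponding games uniformly, and multiply all payoffs by $L$.

The expected payoff, the dilated divergence, and the exploitability are then sums over the original games. By Eq. 5, $S$ acts separately on each component. For every $\mu\in[\mu_0,\mu_1]$, at least one component has exploitability bounded away from zero. □
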